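\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Direct Proof of the Consistency of Mean Measure Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean measure quantization replaces $N$ probability measures by discrete measures on a common set of $K$ points. Gachon, Bigot and Cazelles proved that the resulting squared error, in the Wasserstein distance over Wasserstein space, equals the quantization error of the mean measure. Their proof passes through Kantorovich duality, an equivalence between two quantization problems, and the reduction of discrete transport to permutations. We prove the full theorem from the definitions, by one closed chain of three inequalities. The proof uses no auxiliary result, and it applies to arbitrary centers and to all measures with finite second moment.
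\end{abstract}

\section{Introduction}

Optimal transport (OT) gives a way to compare data that come as probability measures, but it is expensive when these measures have many atoms. To compress a family $\mu^{(1)},\dots,\mu^{(N)}$ of measures on $\mathbb{R}^d$, one can choose $K$ centers that optimally quantize the mean measure $\overline{\mu}=\frac1N\sum_i\mu^{(i)}$, and then move the mass of each $\mu^{(i)}$ to the nearest center. This procedure, called \emph{mean measure quantization}, produces discrete measures $\mu^{(1)}_K,\dots,\mu^{(N)}_K$.

The main theorem of \citet[Theorem~3.3]{GBC} computes what is lost. Let $\mathbb{P}^N$ and $\mathbb{P}^N_K$ be the empirical distributions of the original and the quantized families, and let $\varepsilon_K$ denote the optimal quantization error. Then
\begin{equation}\label{eq:goal}
\mathcal{W}_2^2(\mathbb{P}^N,\mathbb{P}^N_K)=\frac1N\sum_{i=1}^N W_2^2(\mu^{(i)},\mu^{(i)}_K)=\varepsilon_K(\overline{\mu}).
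\end{equation}
Their guarantees for barycenters, dispersion, clustering and covariance operators are derived from this identity.

This paper gives a simpler proof of \eqref{eq:goal}. However the two families are matched, and however mass is transported within each matched pair, every point has to travel at least as far as its nearest center. The quantization moves it exactly that far. There is therefore no need to compare different matchings.

\subsection{Contributions}

\begin{enumerate}
\item We prove \eqref{eq:goal} at full strength in Theorem~\ref{th:main}. Both equalities come from a single chain of inequalities, with no duality, no reduction to permutations and no appeal to the existence of optimal plans.
\item The equivalence between shared-support quantization and quantization of the mean measure, which is a step of the earlier proof, becomes a by-product (Proposition~\ref{prop:equiv}).
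\end{enumerate}

\subsection{Related works}

\citet{CLR} quantize the mean measure in order to vectorize and cluster measures. \citet{G25} relate this construction to a shared-support transport problem, for absolutely continuous measures, by differentiating a dual functional.

The only proof of \eqref{eq:goal} that we know is that of \citet{GBC}, which has three stages. Their Lemma~A.1 finds the best weights for one measure on fixed centers, starting from the dual Kantorovich formula. Their Proposition~3.1 applies this lemma to each $\mu^{(i)}$ and to $\overline{\mu}$. Their Appendix~C.2 then writes $\mathcal{W}_2^2$ as a minimum over permutations, a step that rests on the Birkhoff--von Neumann theorem, and shows that the identity permutation is optimal.

For a single measure, the link between quantization and the Wasserstein distance is classical; see \citet{Pollard}, \citet[Lemma~3.4]{GL} and \citet[Lemmas~3.1 and~3.2]{CR}. It has a known proof without duality, written out for example by \citet[Proposition~1.1(a)]{JP}. The cost of any plan is bounded below using the distance to the centers, and the nearest-center plan attains the bound. We borrow both estimates from this literature and prove them where they are used. What we add is that, once they are averaged over the family, the outer distance $\mathcal{W}_2^2$ already lies between them. Merely substituting the classical proof for Lemma~A.1 would leave the other two stages in place.

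Other proofs could be assembled from known results. One could combine the single-measure formula with the inequality of \citet[Lemma~3.1]{Nguyen}, which bounds $\mathcal{W}_2$ below by the distance between the mean measures. One could also apply the metric-space form of that formula \citep[Lemma~31]{VG} twice, first in $\mathbb{R}^d$ and then in Wasserstein space. The latter route is the closest to ours. Both routes solve the inner transport problem first and then need a second result for the outer one. The proof below settles the two problems together, and adds just one averaging step and one coupling to the classical proof for $N=1$.

\section{Background}

This section contains only definitions.

\subsection{Optimal transport}

Let $\mathcal{P}_2$ be the set of Borel probability measures on $\mathbb{R}^d$ with finite second moment. It contains the compactly supported measures considered by \citet{GBC}. For $\mu,\nu\in\mathcal{P}_2$, and for finitely supported probability measures $\mathbb{P},\mathbb{Q}$ on $\mathcal{P}_2$, set
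\[
W_2^2(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int\|y-x\|^2\,\mathrm{d}\pi(y,x),
\qquad
\mathcal{W}_2^2(\mathbb{P},\mathbb{Q})=\inf_{\gamma\in\Pi(\mathbb{P},\mathbb{Q})}\int W_2^2(\mu,\nu)\,\mathrm{d}\gamma(\mu,\nu).
\]
Here $\Pi(\cdot,\cdot)$ denotes the set of couplings, that is, of probability measures with the two given marginals. Both quantities are symmetric, and an integral against $\gamma$ is a finite sum.

\subsection{Optimal quantization}

Fix centers $X=(x_1,\dots,x_K)\in(\mathbb{R}^d)^K$. The Vorono\"i cell $V_k$ is the set of points $y$ for which $k$ is the smallest index minimizing $\|y-x_k\|$. These cells form a Borel partition of $\mathbb{R}^d$, with ties broken as in \citet{GBC}. Let $T$ be the map equal to $x_k$ on $V_k$. The quantized version of $\mu\in\mathcal{P}_2$ and its distortion are
\begin{equation}\label{eq:def}
\mu_X=T_\#\mu=\sum_{k=1}^K\mu(V_k)\,\delta_{x_k},
\qquad
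E_X(\mu)=\int\|y-T(y)\|^2\,\mathrm{d}\mu(y)=\int\min_{k}\|y-x_k\|^2\,\mathrm{d}\mu(y).
\end{equation}
The quantization error is $\varepsilon_K(\mu)=\inf_X E_X(\mu)$. We call $X$ \emph{optimal for $\mu$} if it attains this infimum.

\section{Main results}\label{sec:main}

Let $\mu^{(1)},\dots,\mu^{(N)}\in\mathcal{P}_2$ have mean measure $\overline{\mu}$. Neither the measures nor the centers need be distinct, and the measures may charge the boundaries of the cells. Write $\Sigma_K$ for the probability simplex of $\mathbb{R}^K$.

The centers can be chosen to approximate the whole family, to approximate $\overline{\mu}$ in Wasserstein distance, or to minimize the distortion of $\overline{\mu}$. The first statement says that these criteria coincide.

\begin{proposition}\label{prop:equiv}
For every $X\in(\mathbb{R}^d)^K$,
\begin{align*}
\min_{a\in(\Sigma_K)^N}\frac1N\sum_{i=1}^N W_2^2\Bigl(\mu^{(i)},\sum_{k=1}^K a^{(i)}_k\delta_{x_k}\Bigr)
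&=E_X(\overline{\mu})\\
&=\min_{b\in\Sigma_K}W_2^2\Bigl(\overline{\mu},\sum_{k=1}^K b_k\delta_{x_k}\Bigr)
=W_2^2(\overline{\mu},\overline{\mu}_X).
\end{align*}
\end{proposition}

The proof is in Appendix~\ref{app:equiv}. Minimizing over $X$ gives Proposition~3.1 of \citet{GBC}, and shows that the centers $\bar X$ they select are exactly those that are optimal for $\overline{\mu}$. For such centers, their $\mu^{(i)}_K$ is the measure $\mu^{(i)}_{\bar X}$ defined by \eqref{eq:def}.

\paragraph{The error identity.} We state the theorem for arbitrary centers, since optimality serves only to name the common value.

\begin{theorem}\label{th:main}
Let $X\in(\mathbb{R}^d)^K$, and put $\mathbb{P}^N=\frac1N\sum_{i=1}^N\delta_{\mu^{(i)}}$ and $\mathbb{P}^N_X=\frac1N\sum_{i=1}^N\delta_{\mu^{(i)}_X}$. Then
\[
\mathcal{W}_2^2(\mathbb{P}^N,\mathbb{P}^N_X)=\frac1N\sum_{i=1}^N W_2^2(\mu^{(i)},\mu^{(i)}_X)=E_X(\overline{\mu}).
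\]
In particular, if $X$ is optimal for $\overline{\mu}$, the common value is $\varepsilon_K(\overline{\mu})$ and \eqref{eq:goal} holds.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It does not use Proposition~\ref{prop:equiv}.

\begin{remark}[Consistency]
Suppose that the measures are supported in a cube of side $L$, and let $m=\lfloor K^{1/d}\rfloor$. Placing centers at the midpoints of $m^d$ equal subcubes gives the usual bound $\varepsilon_K(\overline{\mu})\le dL^2/(4m^2)$. Hence the quantities in \eqref{eq:goal} tend to $0$ as $K\to\infty$.
\end{remark}

\begin{remark}[Computed centers]
Theorem~\ref{th:main} applies to centers returned by Lloyd's algorithm or fitted on a subsample, provided the weights are the cell masses $\mu^{(i)}(V_k)$. The squared error then exceeds its optimal value by exactly $E_X(\overline{\mu})-\varepsilon_K(\overline{\mu})$. We do not estimate this excess.
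\end{remark}

\section{Conclusion}

The cost of transporting a measure onto a set of centers has a lower bound that is linear in the measure, does not depend on the target weights, and is attained by the nearest-center map. These three properties account for the whole of \eqref{eq:goal}. Linearity produces the mean measure, independence of the weights removes the matching problem, and attainment turns the bounds into equalities.

\appendix

\section{Proofs of Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Let $\mu\in\mathcal{P}_2$, and let $\nu$ be a probability measure on $\{x_1,\dots,x_K\}$. Under any $\pi\in\Pi(\mu,\nu)$, the second coordinate $x$ is almost surely a center, so $\|y-x\|^2\ge\|y-T(y)\|^2$. Integrating gives
\begin{equation}\label{eq:lower}
W_2^2(\mu,\nu)\ge E_X(\mu).
\end{equation}
Every atom of $\mathbb{P}^N_X$ is such a $\nu$, and the right-hand side does not involve $\nu$. So every $\gamma\in\Pi(\mathbb{P}^N,\mathbb{P}^N_X)$ costs at least $\int E_X(\mu)\,\mathrm{d}\mathbb{P}^N(\mu)$, which equals $E_X(\overline{\mu})$ because $E_X$ is linear in the measure. This is the first inequality of the chain
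\[
E_X(\overline{\mu})
\;\le\;\mathcal{W}_2^2(\mathbb{P}^N,\mathbb{P}^N_X)
\;\le\;\frac1N\sum_{i=1}^N W_2^2(\mu^{(i)},\mu^{(i)}_X)
\;\le\;\frac1N\sum_{i=1}^N E_X(\mu^{(i)})
\;=\;E_X(\overline{\mu}).
\]
The second comes from the coupling $\frac1N\sum_i\delta_{(\mu^{(i)},\mu^{(i)}_X)}$, and the third from the couplings $(\mathrm{id},T)_\#\mu^{(i)}$. The two ends agree, so equality holds throughout.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:equiv}}\label{app:equiv}

\begin{proof}
Averaging \eqref{eq:lower} over $i$ shows that every $a\in(\Sigma_K)^N$ gives a value at least $E_X(\overline{\mu})$. By Theorem~\ref{th:main}, the weights $a^{(i)}_k=\mu^{(i)}(V_k)$ attain this value, which proves the first equality. The same argument, applied to the family consisting of $\overline{\mu}$ alone, proves the other two.
\end{proof}

\end{document}
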